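\documentclass[a4paper,onecolumn,pre]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\ov}{\overline}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Universal excess cost of the bipartite traveling-salesman and 2-factor problems\\ on the two-dimensional torus for all exponents $p>1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $N$ red and $N$ blue points be independent and uniform on the flat square torus, and let an edge cost the $p$-th power of its length. To leading order, the bipartite traveling-salesman and 2-factor problems both cost twice as much as the assignment problem. We determine the first correction. For every fixed $p>1$, the ratio of either average optimal cost to that of the assignment is
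$$
2+\frac{p\,\tau}{\log N}+o\Big(\frac1{\log N}\Big),
$$
where $\tau$ is a strictly positive constant, attached to the problem, which does not depend on $p$. The proof combines two facts. The excess over twice the assignment is a local quantity, which sees the cost function only through the determinant of its Hessian. The average of the resulting local weight is fixed by a sum rule.
\end{abstract}
\maketitle

\section{Introduction}

In the bipartite traveling-salesman problem (TSP) one looks for the cheapest cycle through $N$ red and $N$ blue points in which the colors alternate. If several cycles are allowed, one gets the 2-factor problem. Either structure is the union of two perfect matchings, so the optimal costs $E_\cH$, $E_2$ and $E_1$ of the TSP, the 2-factor and the assignment satisfy
\be
E_\cH\ge E_2\ge 2E_1 .\label{ine}
\ee
For random points in two dimensions, with edge cost $|x-y|^p$, the average $\ov{E_1}$ is of order $N^{1-p/2}(\log N)^{p/2}$~\cite{AKT}. Capelli, Caracciolo, Di Gioacchino and Malatesta~\cite{CCDM} observed that, because of the logarithm, \eqref{ine} is saturated for large $N$. Their construction leaves a relative excess of order $(\log N)^{-1/2}$, while their numerical fits point to $1/\log N$. All that distinguishes the three costs is contained in this excess.

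Three later developments are relevant here.
\begin{itemize}
\item[i)] For $p=2$, the prediction $\ov{E_1}\sim(2\pi)^{-1}\log N$~\cite{CLPS} is a theorem~\cite{AST}, and so is its counterpart for the TSP~\cite{AGT}. For the assignment, Xu~\cite{Xu} has recently shown that the next term converges to a constant.
\item[ii)] For every $p\ge1$, Armegioiu, Goldman, Grotto and Trevisan~\cite{AGGT} have found the leading coefficient of $\ov{E_1}$ on the torus. They start from the reduction to a nonlinear Poisson equation~\cite{AVT} and arrive at a parabolic Monge--Amp\`ere flow.
\item[iii)] Optimal matchings have a large-scale regularity theory~\cite{GHO,GKT}. In dimension three and higher there are limit theorems and concentration results for bipartite problems~\cite{GT,DMT}. The role of boundary conditions for the matching is studied in~\cite{HW}.
\end{itemize}
As far as we know, for $p\ne2$ none of the three costs has been computed to relative precision $1/\log N$. Their ratios can nevertheless be obtained to that precision.

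\begin{theorem}\label{main}
There are constants $0<\tau_2\le\tau_\cH<\infty$ with the following property. Let the $2N$ points be independent and uniform on $\mathbb R^2/\mathbb Z^2$. For every fixed $p>1$ and $P\in\{2,\cH\}$, as $N\to\infty$,
\be
\frac{\ov{E_P}}{\ov{E_1}}=2+\frac{p\,\tau_P}{\log N}+o\Big(\frac1{\log N}\Big).\label{law}
\ee
\end{theorem}

The mechanism is as follows. In units of the interparticle distance, optimal edges have length of order $\sqrt{\log N}$, and neighboring edges are almost equal to a common vector $h$. Near $h$ the cost $c(v)=|v|^p$ is a quadratic form, up to terms which are the same for all matchings. A linear map of determinant one makes the form isotropic and preserves the statistics of the points. The excess per point should therefore be $\kappa_PJ(h)$, where $\kappa_P$ is its value at $p=2$ and
\be
J(h)=\tfrac12\sqrt{\det D^2c(h)}=\tfrac p2\sqrt{p-1}\,|h|^{p-2}.
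\ee
The distribution of $h$ obeys the sum rule $\av{J(h)}\sim\pi p\,\av{c(h)}/\log N$, which gives \eqref{law} with $\tau_P=\pi\kappa_P$.

There are two main obstacles. First, the optimal cost in a box depends on the boundary conditions at the same order as the excess. We show that this dependence cancels in the excess, for all admissible boundary conditions at once. Second, $J$ is singular at the origin when $p<2$. Small values of $h$ must then be controlled far more precisely than the leading asymptotics allows.

Section~\ref{model} fixes the notation. Section~\ref{scaling} constructs $h$ and proves the sum rule. Section~\ref{local} treats the quadratic problem in a box, and Section~\ref{glue} assembles the boxes. Section~\ref{pos} proves that $\tau_2>0$. Section~\ref{num} makes contact with the simulations of~\cite{CCDM}.

\section{The model}\label{model}

The ratio \eqref{law} is scale invariant, so we work on the torus of side $L=\sqrt N$ and put $\ell=\sqrt{\log N}$. Red points are called $x_i$ and blue points $y_i$. An edge from $x$ to $y$ carries a vector $v\in\mathbb R^2$ with $y=x+v$ on the torus, and costs $c(v)$. Optimal graphs use the shortest such vectors. The total cost of a multigraph $\Gamma$ is $E[\Gamma]$. A 2-factor has no double edges. By Birkhoff's theorem, $E_1$ is also the minimum over fractional matchings.

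We write $W_q^q$ for the optimal transport cost between measures of equal mass, each point having mass one. Implicit constants may depend on $p$ and on the order $q$ of a moment. The letter $\delta$ denotes a positive exponent which may decrease from line to line.

For $h,w\in\mathbb R^2$ let $b_h(w)=c(h+w)-c(h)-\nabla c(h)\cdot w$. We use the standard estimates
\be
\begin{gathered}
b_h(w)\asymp(|h|+|w|)^{p-2}|w|^2,\qquad |\nabla b_h(w)|\lesssim(|h|+|w|)^{p-2}|w|,\\
(\nabla c(v)-\nabla c(v'))\cdot(v-v')\asymp(|v|+|v'|)^{p-2}|v-v'|^2 .
\end{gathered}\label{breg}
\ee
Distinguishing whether or not $|d|\ll\theta|w|$, one obtains for $0<\theta\le1$
\be
b_h(w+d)\le(1+\theta)\,b_h(w)+C\theta^{-C}(1+|h|)^{p-2}(1+|d|)^{p+2}.\label{tri}
\ee

Cycles will be joined by patching, in the manner of~\cite{GG}.

\begin{lemma}\label{merge}
Let the cycles of a 2-regular bipartite multigraph be grouped into $m$ classes, and let $y_1,y_2,\dots$ be a list of distinct blue vertices meeting every class. All classes can be united by $m-1$ exchanges. Each exchange swaps the blue ends of an edge at $y_i$ and an edge at $y_{i+1}$, and joins two cycles of different classes into one cycle. Each $i$ is used at most once, and each edge is changed at most twice.
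\end{lemma}
\begin{proof}
Run through the odd $i$ and then through the even $i$. Make an exchange whenever $y_i$ and $y_{i+1}$ are currently in different classes.
\end{proof}

When the list consists of all blue points, we order them along the Hilbert curve, which preserves measure and is H\"older of exponent $1/2$. Then $\sum|y_{i+1}-y_i|^2\lesssim R^2$ for any points in a square of side $R$. For our random points, $\ov{\sum|y_{i+1}-y_i|^q}\lesssim N$ for every $q$.

We need two probabilistic facts. If $X$ consists of $n$ independent uniform points in a square of area $\asymp n$, then~\cite{AKT,LS}
\be
\ov{W_q^q(X,\text{uniform})}\lesssim n(\log n)^q .\label{akt}
\ee
Next, write a Poisson variable of mean $\lambda\ge1$ as an increasing function $\Pi(\gamma)$ of a standard Gaussian $\gamma$. The Poisson limit of the inequalities of Zubkov and Serov~\cite{ZS} says that $\zeta(k-1)\le\gamma\le\zeta(k+1)$ when $\Pi(\gamma)=k\ge1$, where $\zeta(k)=\operatorname{sgn}(k-\lambda)\sqrt{2(k\log(k/\lambda)-k+\lambda)}$. Hence
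\be
\|\Pi(\gamma)-\lambda-\sqrt\lambda\,\gamma\|_{L^q}\lesssim1,\qquad|\Pi(\gamma)-\Pi(\gamma')|\lesssim1+\sqrt\lambda\,|\gamma-\gamma'|,\label{quant}
\ee
the second bound holding when both values lie in $[\lambda/2,2\lambda]$.

\section{Scaling argument}\label{scaling}

Divide the torus into square \emph{cells} of side $r\asymp\ell^K$, where $K=K(p)$ is large. Divide it also into square \emph{blocks} of side $S\asymp\sqrt r$. Let $\rho_X,\rho_Y$ be the densities of red and blue points, averaged over each cell. Let $j$ minimize $\int c(j)$ under the constraint $\dv j=\rho_X-\rho_Y$, so that $\nabla c(j)=\nabla u$ for a periodic function $u$. On each block, let $h$ be the average of $j$. These fields depend only on the numbers of points in the cells. Define the \emph{reduced cost}
\[
\cB[\Gamma]=\sum_{e\in\Gamma}b_{h(x_e)}\big(v_e-h(x_e)\big),
\]
where $x_e$ is the red end of $e$. We write $\av\cdot$ for the average over the instance and over a uniform point of the torus, and $\|\cdot\|_q$, $\Pr$ for the corresponding norms and probability.

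\begin{proposition}\label{macro}
Let $p>1$. There is $f_0=f_0(p)>0$ such that the following hold.
\begin{itemize}
\item[(a)] $\|h\|_q\lesssim\ell$ for all $q$, and $\|(1+|h|)^{p-2}\|_{1+\delta}\lesssim\ell^{p-2}$. For each $\eta>0$, $\Pr(|h|<\ell^{1-\eta})$ is bounded by a negative power of $\ell$.
\item[(b)] $\av{c(h)}\sim f_0\,\ell^p$ and $\av{J(h)1_{|h|\ge1}}\sim\pi pf_0\,\ell^{p-2}$.
\item[(c)] There is a random variable $Z$ such that every random spanning $k$-regular bipartite multigraph $\Gamma$, $k=1,2$, satisfies $\ov{|E[\Gamma]-kZ-\cB[\Gamma]|}\lesssim\ell^{-10}\big(N+\ov{\cB[\Gamma]}\big)$.
\item[(d)] There is a matching with $\ov\cB\le N\ell^{p-2+o(1)}$.
\end{itemize}
\end{proposition}

The proof occupies the rest of this section.

\subsection{First estimates}

We have $\|\rho_X-1\|_q\lesssim1/r$. Outside an event of probability smaller than any power of $1/N$, both densities are everywhere within $r^{-1/2}$ of one. If a field $g$ depends only on the cell counts, then $\ov{\sum_ig(x_i)}=N\av{\rho_Xg}$. We use this and H\"older's inequality to pass from spatial averages to sums over points.

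Put $k_*=\lfloor\log(L/r)\rfloor$. For a white noise $\xi$ of variance 2, let $\xi_k$ be its projection on the wave vectors $2\pi n/L$ with $e^{k-1}\le|n|<e^k$. The noise can be coupled to the points so that
\be
j_{\rm err}=\nabla\Delta^{-1}\Big(\rho_X-\rho_Y-\sum_{k=1}^{k_*}\xi_k\Big)\quad\text{satisfies}\quad\|j_{\rm err}\|_q\lesssim1.\label{err}
\ee
Indeed, the cell average of the kernel of $\nabla\Delta^{-1}$ has mean zero, is $O(1/(r+|x-y|))$, and has $L^2$ norm $O(\ell)$. Make each sample Poissonian by adding or removing a number of points of order $\sqrt N$. By Rosenthal's inequality this changes the field by $O(\ell N^{-1/4}+1/r)$ in every $L^q$. Replacing the independent Poisson counts by Gaussians, as in \eqref{quant}, changes it by $O(\ell/r)$. Realize these Gaussians as cell integrals of white noise. Finally, the cell average and the Fourier truncation of the kernel are both within $O(1)$, in $L^2$, of its mollification at scale $r$. This proves \eqref{err}.

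In particular $\|\nabla\Delta^{-1}(\rho_X-\rho_Y)\|_q\lesssim\ell$. The function $u$ solves a $p'$-Laplace equation, with $p'=p/(p-1)$. The nonlinear Calder\'on--Zygmund estimate~\cite{Iw} states that $\int|j|^q\lesssim\int|g|^q$ whenever $\dv j=\dv g$ and $q\ge p$. (On the torus it follows from the interior estimate and the minimality of $j$.) Thus
\be
\|h\|_q\le\|j\|_q\lesssim\ell.\label{mom}
\ee

The flux hardly varies over a block. If $\mathsf d$ denotes the increment under a translation of length $O(S)$, then
\[
\av{\mathsf d\nabla c(j)\cdot\mathsf dj}=-\av{\mathsf du\;\mathsf d(\rho_X-\rho_Y)}\lesssim S\ell^{p-1}/r .
\]
Define
\[
e(x)=\max_{|x'-x|\le10S}\big(|j(x)-h(x')|+|\nabla u(x)-\nabla c(h(x'))|\big)+|j(x)|\big(|\rho_X(x)-1|+|\rho_Y(x)-1|\big).
\]
By \eqref{breg}, H\"older's inequality and interpolation with \eqref{mom}, we get $\|e\|_q\lesssim\ell^Cr^{-\delta}$, where $C$ and $\delta$ depend on $p,q$ but not on $K$. Only finitely many norms of $e$ are used below. We fix $K$ so large that these norms, and $1/S$, are smaller than a sufficiently high power of $1/\ell$.

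\subsection{The Monge--Amp\`ere flow}

Put $\sigma=(s+|v|^2)^{1/2}$. We say that $W(s,v)$ has \emph{degree} $d$ if it is smooth on $\{s\ge0\}\setminus\{(0,0)\}$ and $W(\lambda^2s,\lambda v)=\lambda^dW(s,v)$. Then $|\partial_s^a\nabla^bW|\lesssim\sigma^{d-2a-b}$. The flow below and its self-similar solution are those of~\cite{AGGT}. We need some further properties.

\begin{lemma}\label{flow}
There is a function $c_s(v)=s^{p/2}f(|v|/\sqrt s)\asymp\sigma^p$ of degree $p$ such that $c_0=c$, $A:=D^2c_s\asymp\sigma^{p-2}I$, and
\be
\partial_sc_s=\frac1{4\pi}\sqrt{\det A}.\label{MA}
\ee
Let $\cL=\frac1{8\pi}\sqrt{\det A}\,\operatorname{tr}(A^{-1}D^2)$. The operator $\partial_s-\cL$ annihilates $c_s$, $\partial_sc_s$ and $\nabla c_s$. For some $\alpha>\max(0,2-p)$ there is a function $W\asymp\sigma^{-\alpha}$ of degree $-\alpha$ with $(\partial_s-\cL)W\ge0$.
\end{lemma}
\begin{proof}
Write $\varrho=|v|/\sqrt s$ and $z=\varrho^2$, and consider
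\[
2z\,\mu_z=\mu(1-\mu^2)+2\pi z\,(p-1-\mu^2),\qquad\mu(0)=1.
\]
The origin is a regular singular point with exponent $-1$, so there is a solution analytic near it. The sign of the right side keeps $\mu$ between $1$ and $\sqrt{p-1}$, and forces $\mu\to\sqrt{p-1}$ as $z\to\infty$. Subtract from $\mu$ a long partial sum of the formal series solution in $1/z$. The remainder obeys a linear equation whose coefficient has a negative limit and whose source is $O(z^{-n})$, with $n$ as large as we wish. So the remainder and its derivatives are $O(z^{-n})$, and $\mu$ is smooth in $1/z$ at infinity.

Set
\[
f'=C\varrho\exp\int_0^\varrho(\mu^2-1)\frac{d\varrho}{\varrho},\qquad f=\frac{f'}p\Big(\varrho+\frac\mu{2\pi\varrho}\Big).
\]
The equation for $\mu$ says exactly that the first expression is the derivative of the second. Since $\varrho f''/f'=\mu^2$, the second is \eqref{MA}. The function $\varrho^{-p}f$ is smooth in $1/z$ at infinity, and we choose $C$ to make its limit one. This gives the first assertion. The second follows from \eqref{MA} and its derivatives.

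On radial functions $s\cL=a_1\partial_\varrho^2+a_2\varrho^{-1}\partial_\varrho$, with $a_1=1/(8\pi\mu)$ and $a_2=\mu/(8\pi)$. Let $W_0=\partial_sc_s$ if $p<2$ and $W_0=1$ otherwise. Solve
\[
a_1\omega'+\Big(\frac\varrho2+\frac{a_2}\varrho+2a_1\partial_\varrho\log W_0\Big)\omega=1+\frac1{1+\varrho^2},\qquad\omega(0)=0.
\]
By the same two arguments, $\omega/\varrho$ is analytic in $z$ at the origin and smooth in $1/z$ at infinity, where it equals $2/z+O(z^{-2})$. Therefore $\Theta=s^{-1}\exp(-\int_0^\varrho\omega)\asymp\sigma^{-2}$ has degree $-2$. For $W=W_0\Theta^\delta$ one computes
\[
(\partial_s-\cL)W=\frac{\delta W}s\Big(\frac1{1+\varrho^2}-\delta a_1\omega^2\Big),
\]
which is nonnegative for small $\delta$.
\end{proof}

\subsection{An almost optimal flux}

We now follow the optimal control of~\cite{AGGT} one frequency shell at a time, using correctors in the spirit of~\cite{CMOW}. For a constant positive matrix $A$, define fields of spatial mean zero by
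\[
\dv(A^{-1}\nabla\Phi_k[A])=\xi_k,\qquad T_k[A]=A^{-1}\nabla\Phi_k[A]=T_k[I]+\nabla^\perp\Psi_k[A].
\]
They are stationary centered Gaussian fields, independent for different $k$. Let $A$ have bounded condition number, and put $\lambda_k=Le^{-k}$. The Fourier series show that $T_k,\Psi_k,\Phi_k$ have standard deviations $O(1),O(\lambda_k),O(|A|\lambda_k)$. A derivative in $x$ costs a factor $1/\lambda_k$, and a derivative in $A$ a factor $1/|A|$. Replacing the lattice sum by an integral, the covariance of $T_k[A](x)$ is, up to $O(e^{-k})$,
\be
\frac2{(2\pi)^2}\int_{|n|=1}\frac{A^{-1}n\otimes A^{-1}n}{(n\cdot A^{-1}n)^2}\,dn=\frac1{2\pi}\sqrt{\det A}\;A^{-1}.\label{cov}
\ee

Put $s_*=\log\ell$ and $s_k=s_*+2(k_*-k)$, so that $s_0\sim\ell^2$ and $\sum_k1/s_k\lesssim\log\ell$. Define
\[
V_0=0,\qquad A_k=D^2c_{s_k}(V_k),\qquad V_k(x)=V_{k-1}(x)+T_k[A_{k-1}(x)](x).
\]
Write $\sigma_k=(s_k+|V_k|^2)^{1/2}$, $V=V_{k_*}$ and $\sigma_*=\sigma_{k_*}$. For fixed $x$, $V_k$ is a martingale. Burkholder's inequality gives $\|\sigma_k\|_q\lesssim\ell$ and $\|V-V_k\|_q\lesssim\sqrt{s_k}$.

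Let $W$ have degree $d$. By Taylor's formula and \eqref{cov}, the expectation of $W(s_k,V_k)$ given the first $k-1$ shells is
\be
W-2(\partial_s-\cL)W+O(\sigma^{d-3}+e^{-k}\sigma^{d-2}),\label{ito}
\ee
evaluated at $(s_{k-1},V_{k-1})$. Since $\sum_k(s_k^{-3/2}+e^{-k}/s_k)\to0$, Lemma~\ref{flow} yields, with $f_0=f(0)$,
\be
\av{c_{s_*}(V)}\sim f_0\ell^p,\qquad\av{2\pi\,\partial_sc_{s_*}(V)}\sim\pi pf_0\ell^{p-2},\qquad\av{\sigma_*^{-\alpha}}\lesssim\ell^{-\alpha}.\label{rule}
\ee

To compare $V$ with $j$, consider the admissible flux and the potential
\[
\tilde\jmath=j_{\rm err}+\sum_k\Big(T_k[I]+\nabla^\perp\big(\Psi_k[A_{k-1}]\big)\Big),\qquad\phi=\sum_k\Phi_k[A_{k-1}].
\]
Derivatives now act also on $A_{k-1}(x)$. We have $|\nabla A_k|/|A_k|\lesssim|\nabla V_k|/\sigma_k$, and hence
\[
\|\nabla V_k\|_q\le(1+Cs_*^{-1/2})\|\nabla V_{k-1}\|_q+C/\lambda_k .
\]
It follows that $\|\nabla V_k\|_q\lesssim1/\lambda_k$. Let $\Xi$ stand for any field with $\|\Xi\|_q\le\ell^{o(1)}$ for all $q$. The difference $\tilde\jmath-j_{\rm err}-V=\sum_k\partial_A\Psi_k\,\nabla^\perp A_{k-1}$ is a sum of martingale differences of norm $O(s_k^{-1/2})$. Therefore $|\tilde\jmath-V|\le\Xi$.

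The increments of $\nabla\phi$ and of $\nabla c_{s_k}(V_k)$ have the same main term $A_{k-1}(V_k-V_{k-1})$. Using \eqref{ito} for $W=\nabla c_s$, we find
\be
\nabla c_{s_*}(V)-\nabla\phi=\sum_k\sigma_{k-1}^{p-2}(d_k+d_k').\label{mart}
\ee
Here the $d_k$ are martingale differences with $\|d_k\|_q\lesssim s_k^{-1/2}$, and $|d_k'|\lesssim1/s_k+e^{-k}$. Moreover $|\nabla c_{s_*}(V)-\nabla c(\tilde\jmath)|\le\Xi\sigma_*^{p-2}$. This follows from the derivative bounds if $|V|\ge2(\sqrt{s_*}+|\tilde\jmath-V|)$, and otherwise from $1\le\sigma_*\le\Xi$.

Put $g=\nabla\phi-\nabla c(\tilde\jmath)$. For $p\ge2$, Burkholder's inequality gives $\|g\|_q\le\ell^{p-2+o(1)}$. For $p<2$, split the sum \eqref{mart} according to the dyadic range of $\sigma_{k-1}$, with all values above $\ell^2$ in one group. There are $O(\log\ell)$ groups, and membership is predictable. Applying Burkholder's inequality to each group bounds the sum by $\Xi\max_k\sigma_k^{p-2}$. Also $\max_k|V-V_k|/\sqrt{s_k}\le\Xi$, so $\sigma_*\le\Xi\min_k\sigma_k$. Thus $|g|\le\Xi\sigma_*^{p-2}$ for $p<2$.

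The fluxes $j$ and $\tilde\jmath$ have the same divergence. Fenchel's inequality, followed by \eqref{breg} for the conjugate function $c^*$, gives
\[
\av{b_j(\tilde\jmath-j)}=\av{c(\tilde\jmath)-c(j)}\le\av{c(\tilde\jmath)+c^*(\nabla\phi)-\tilde\jmath\cdot\nabla\phi}\lesssim\av{(|\tilde\jmath|^{p-1}+|g|)^{p'-2}|g|^2}.
\]
The last term is at most $\av{|g|^{p'}}$ for $p\ge2$, and at most $\av{\Xi\sigma_*^{p-2}}$ for $p<2$. Using $\alpha>2-p$ in \eqref{rule}, we conclude that
\be
\av{b_j(\tilde\jmath-j)}\lesssim\begin{cases}\ell^{p-1},&p\ge2,\\ \ell^{p-2+o(1)},&p<2.\end{cases}\label{dual}
\ee

\subsection{Proof of Proposition~\ref{macro}}

\emph{(a)} By \eqref{breg}, \eqref{dual} and H\"older's inequality, $\|h-V\|_p\lesssim\ell^{1-\delta}$. Together with \eqref{rule}, this proves the last assertion of (a). In view of \eqref{mom}, only the negative moment for $p<2$ remains.

Choose $\gamma>0$ with $\alpha(1-\gamma)>2-p$, and let $t\ge\ell^\gamma$. Outside an event of probability $O(\ell^{-10})$ we have $|j-h|\le1$ and $|\tilde\jmath-V|\le t$. If in addition $|h|\le t$ and $|V|\ge10t$, then $b_j(\tilde\jmath-j)\gtrsim t^p$. Hence
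\[
\Pr(|h|\le t)\lesssim(t/\ell)^\alpha+\ell^{p-2+o(1)}t^{-p}+\ell^{-10}.
\]
Summing over dyadic $t$ from $\ell^\gamma$ to $\ell$ gives $\av{(1+|h|)^{-\beta}}\lesssim\ell^{-\beta}$ for $\beta$ slightly larger than $2-p$.

\emph{(b)} The vectors $h/\ell$ and $V/\ell$ are tight in $\mathbb R^2\setminus\{0\}$, and their difference tends to zero in probability. Also $s_*/\ell^2\to0$, and $2\pi\partial_sc_s=J$ at $s=0$. The claim follows from \eqref{rule}, since (a) and the moment bounds on $\sigma_*$ provide uniform integrability.

\emph{(c)} Take
\[
Z=\sum_i\big[u(y_i)-u(x_i)+c(h(x_i))-\nabla c(h(x_i))\cdot h(x_i)\big].
\]
Then $E[\Gamma]-kZ-\cB[\Gamma]$ is the sum over the edges of $\nabla c(h(x))\cdot v-u(y)+u(x)$. For a Sobolev function, the increment between $x$ and $y$ is at most $C|x-y|$ times the sum of the maximal functions $\cM$ of its gradient at $x$ and $y$, with radii up to $2|x-y|$~\cite{Haj}. So an edge with $|v|\le S$ contributes $O(|v|(\cM e(x)+\cM e(y)))$. A longer edge contributes $O(|v|U)$, where $U=\cM\nabla u(x)+\cM\nabla u(y)+|\nabla c(h(x))|$, and
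\[
|v|U\le S^{-(p-1)/2}\big(|v|^p+U^{2p/(p-1)}\big).
\]
By the maximal inequality and the choice of $K$, the expected total is $O(\ell^{-10-p}(N+\ov{E[\Gamma]}))$. Finally $\ov{E[\Gamma]}\lesssim\ov{\cB[\Gamma]}+N\ell^p$.

\emph{(d)} We may assume that both densities lie in $[1/2,2]$, since on the complementary event any matching will do. The densities $\rho_t=(1-t)\rho_X+t\rho_Y$ solve the continuity equation with velocity $j/\rho_t$. By the superposition principle~\cite{AGS}, they are the marginals of a measure on integral curves $z(t)$ of this velocity. Join the ends of the curves to the red and blue points by optimal couplings inside each cell. By \eqref{akt}, these two steps have $L^{2q}$ norm $O(\log r)$, for any $q$ fixed in advance.

The result is a fractional matching. If the curve and the first step are shorter than $S$, then $|v-h(x)|$ is at most the length of the two steps plus $C\int_0^1e(z(t))\,dt$. The remaining edges contribute negligibly, by \eqref{mom} and Markov's inequality. So $v-h(x)$ has $L^q$ norm $O(\log r)=\ell^{o(1)}$. For large $q$, the claim follows from \eqref{tri} with $w=0$, part (a), H\"older's inequality and Birkhoff's theorem. \qed

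\section{Local argument}\label{local}

In this section the cost is quadratic and the points lie in the plane. Fix $P\in\{2,\cH\}$. For configurations $X,Y$ of $n\ge2$ points each, let $M(X,Y)$ be the cost of the assignment, $F(X,Y)$ the cost of problem $P$, and
\[
G=F-2M\ge0.
\]
We measure distances between configurations by $(\sum_i|x_i-x_i'|^2)^{1/2}$. By Minkowski's inequality, $\sqrt M$ and $\sqrt F$ are Lipschitz with an absolute constant. Applying Lemma~\ref{merge} to the doubled assignment gives $F\lesssim M+R^2$ in a square of side $R$.

Let $Q$ be a square of side $R=\sqrt n$, divided into cells of side $a=R/\lceil R^{0.53}\rceil\sim R^{0.47}$. Put $\eps=10^{-3}$. Call $X\subset Q$ \emph{regular} if $W_2^2(X,1_Q)\le R^{2+\eps}$ and the number of points in every cell is within $R^{0.83}$ of $a^2$. Let $\kappa_n$ be a median of $G/n$ for independent uniform points, with $\kappa_0=\kappa_1=0$. By \eqref{akt}, $\kappa_n\lesssim\log^2n$.

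\begin{proposition}\label{rigid}
For $n$ large and $X,Y$ independent uniform samples in $Q$,
\[
\Pr\big(X,Y\text{ are regular and }|G-\kappa_nn|>R^{1.99}\big)\le\exp(-R^{1.02}).
\]
\end{proposition}

What matters is that the exponent $1.02$ exceeds one. This will allow a union bound over boundary conditions.

\begin{proof}
Let $\mathcal A,\mathcal A'$ be sets of regular pairs, each of probability at least $\frac12\exp(-R^{1.02})$. We show that they contain pairs whose values of $G$ differ by $O(R^{1.986})$. Regularity has probability tending to one, so the proposition follows by comparing each tail with the opposite side of the median.

\emph{Step 1: the counts.} Let $m$ be the vector of cell counts of both colors. Call it rich for $\mathcal A$ if $\Pr(\mathcal A\mid m)\ge\exp(-R^{1.03})$. Rich vectors have probability at least $\frac14\exp(-R^{1.02})$. Under independent Poisson counts they therefore have probability at least $\exp(-R^{1.03})$.

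By Gaussian concentration, a set of Gaussian measure at least $e^{-t}$, $t\ge1$, is within distance $C\sqrt t$ of nine tenths of the mass. By \eqref{quant}, there are thus $m,m'$, rich for $\mathcal A,\mathcal A'$ respectively, with
\be
|m-m'|^2\lesssim R^2/a^2+a^2R^{1.03}\lesssim R^{1.97}.\label{mm}
\ee
Given its counts, a sample is a $Ca$-Lipschitz image of a Gaussian vector. So a sample with counts $m$ is, with probability at least $0.9$, within distance $O(R^{0.985})$ of $\mathcal A$. The same holds for $m'$ and $\mathcal A'$.

\emph{Step 2: a gradient field.} Consider one color, and let $\rho,\rho'$ be the cellwise constant densities given by $m,m'$. Step 1, \eqref{akt} and the triangle inequality give $W_2(\rho,\rho')\lesssim R^{1+\eps/2}$. Solve $\Delta\psi_0=\rho-\rho'$ with Neumann conditions, extend $\psi_0$ by reflection, and let $\psi$ be its mollification at scale $a$. Loeper's inequality~\cite{Loe} states that $\|\nabla\psi_0\|_{L^2(Q)}\le(\sup\max(\rho,\rho'))^{1/2}\,W_2(\rho,\rho')$. Together with \eqref{mm} it gives
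\be
\int_Q|\nabla\psi_0|^2\lesssim R^{2+\eps},\qquad a^2\int_Q|\nabla^2\psi_0|^2\lesssim R^{1.97}.\label{psi}
\ee
We have $|\rho-\rho'|\lesssim R^{-0.11}$. The bounds on the Green function lose only a logarithm, so $|\nabla^2\psi|\lesssim R^{-0.1}$ and $|\nabla\psi-\nabla\psi_0|\lesssim aR^{-0.1}$. The interpolation inequality $\|\nabla\psi\|_{L^\infty}^2\lesssim\|\nabla\psi\|_{L^2(Q)}\|\nabla^2\psi\|_{L^\infty}$ then yields $|\nabla\psi_0|\lesssim R^{0.451}$.

The fluxes of $\nabla\psi_0$ through the sides of the cells form a flow with divergence $m-m'$. By the integrality of network flows, we can round them to adjacent integers $t_e$ without changing the divergence. Then $|t_e|\lesssim a^2R^{-0.019}$. By the trace inequality and \eqref{psi}, $\sum_et_e^2\lesssim R^{2+\eps}$.

\emph{Step 3: a coupling.} We couple samples $X,X'$ with counts $m,m'$ so that, with probability tending to one,
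\be
\sum_i|x_i'-x_i-\nabla\psi(x_i)|^2\lesssim R^{1.97}.\label{coup}
\ee
We first perform the horizontal transfers. In a row of cells, let $n_k$ be the number of points in the first $k$ cells, and $t_k$ the transfer through the right side of the $k$-th cell. Let $U_i$ be partial sums of independent standard exponential variables, and let $E_k$ be further such variables. For $n_{k-1}<i\le n_k$, give the $i$-th point a uniform ordinate in the row and the abscissa
\[
a(k-1)+a\,\frac{U_i-U_{n_{k-1}}}{U_{n_k}-U_{n_{k-1}}+E_k}.
\]
This produces independent uniform points in each cell. Repeat the construction with $n_k-t_k$ in place of $n_k$, keeping the exponentials and the ordinates.

With probability tending to one, in all rows, $E_k\le\log^2R$ and $|U_i-U_{i'}-(i-i')|\le|i-i'|^{1/2}\log^2R$. Up to $O(a^{-1}\log^2R)$, the two abscissas are then the values at $U_i$ of two piecewise linear functions. These functions take the value $ak$ at $U_{n_k}$ and at $U_{n_k-t_k}$ respectively, and their slopes are $(1+O(R^{-0.019}))/a$. At both of these nodes their difference is
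\[
t_k/a+O\big(R^{-0.019}|t_k|+|t_k|^{1/2}\log^2R\big)/a,
\]
and between consecutive nodes it is linear. By the trace and Poincar\'e inequalities, for any $x$ within $O(a)$ of the side in question,
\[
|t_k/a-\partial_1\psi(x)|^2\lesssim a^{-2}+\int_{B(x,Ca)}|\nabla^2\psi_0|^2 .
\]
Each cell contains $O(a^2)$ points. The sum of the squared horizontal errors is therefore at most a constant times
\[
a^2\int_Q|\nabla^2\psi_0|^2+R^{-0.038}\sum_et_e^2+\log^4R\,\sum_e(1+|t_e|)\lesssim R^{1.97}.
\]
The intermediate sample is uniform given its counts, which are $a^2(1+O(R^{-0.019}))$. We treat the columns in the same way and compose the two couplings. This proves \eqref{coup}.

\emph{Step 4: gradients hardly change $G$.} For any $x,y$,
\[
|y-x-\nabla\psi(x)|^2=\big(1+O(R^{-0.1})\big)|y-x|^2-2\psi(y)+2\psi(x)+|\nabla\psi(x)|^2 .
\]
Summed over a $k$-regular graph, the last three terms give $k$ times a number which does not depend on the graph. They cancel in $F-2M$. Moving the red points by $\nabla\psi$ thus changes $G$ by $O(R^{-0.1}F)$. The same is true for the blue points and their own gradient field.

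With positive probability the events of Steps 1 and 3 all occur. We can then pass from a pair in $\mathcal A$ to a pair in $\mathcal A'$ by two gradient moves and a bounded number of moves of size $O(R^{0.985})$. All costs along the way are $O(R^{2+\eps})$. So $G$ changes by $O(R^{1.985+\eps/2})$.
\end{proof}

\begin{corollary}\label{bc}
Let $X,Y$ be independent Poisson processes of unit intensity in a square $Q$ of large side $R$. With probability $1-O(R^{-\eps/4})$, the bound
\[
|G(X,Y')-\kappa_{|X|}R^2|\le R^{1.995}
\]
holds simultaneously for all $Y'\subset Q$ with the following properties:
\begin{itemize}
\item $|Y'|=|X|$ and $M(X,Y')\le R^{2+\eps/2}$;
\item $Y'$ arises from $Y$ by at most $R^{1.01}$ deletions and insertions, of which at most $R^{0.825}$ lie in any square of side $2R^{0.47}$.
\end{itemize}
\end{corollary}
\begin{proof}
We may condition on sizes $|X|=n$ and $|Y|=n'$ within $R^{1.1}$ of $R^2$, and dilate $Q$ to area $n$. Outside an event of probability $O(R^{-\eps/4})$, we have $W_2^2(X,1_Q)\le R^{2+\eps/2}$, and all cell counts of $X$ and $Y$ are within $R^{0.8}$ of $a^2$. Then $X$ and every allowed $Y'$ are regular, with room to spare.

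Choose an integer $k$ uniformly with $\max(0,n'-n)\le k\le R^{1.01}$. (If there is none, no $Y'$ is allowed.) Delete $k$ random points of $Y$ and insert $n-n'+k$ uniform points. The result $Y''$ is a uniform sample of size $n$, independent of $X$.

Suppose that some $Y'$ violates the bound. With conditional probability at least $\exp(-CR^{1.01}\log R)$, the sample $Y''$ agrees with $Y'$ up to moving each inserted point by at most one, inside its cell. The pair $(X,Y'')$ then belongs to the event of Proposition~\ref{rigid}. So a violation has probability at most $\exp(CR^{1.01}\log R-\frac12R^{1.02})$.
\end{proof}

We denote by $\bar\kappa(R)$ the expectation of $\kappa_{|X|}$. It makes no reference to $p$.

\section{Cutting and gluing}\label{glue}

We treat two settings together.
\begin{itemize}
\item[I.] Here $p>1$, $h$ is the field of Section~\ref{scaling}, and $R=\ell^{1/10}$. A block is \emph{active} if $\ell R^{-\eta}\le|h|\le\ell R^\eta$, where $\eta=\eps/(100p)$.
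\item[II.] Here $p=2$, $h=0$, $J=1$ and $N^{1/100}\le R\le N^{1/10}$. The fundamental square is a single active block.
\end{itemize}
In setting II we have $\cB=E$, so Proposition~\ref{macro}(c) holds with $Z=0$ and no error, and \eqref{akt} replaces part (d).

\begin{proposition}\label{gap}
In both settings,
\[
\ov{E_P}-2\ov{E_1}=N\bar\kappa(R)\,\av{J(h)1_{\rm active}}+O(N\ell^{p-2}R^{-\delta}).
\]
\end{proposition}
\begin{proof}
Double the matching of Proposition~\ref{macro}(d) and turn it into a tour by Lemma~\ref{merge}. By \eqref{tri} and part (a), this tour satisfies
\be
\ov\cB\le N\ell^{p-2}R^{o(1)}.\label{apriori}
\ee
By part (c), the optimal solutions of all three problems satisfy \eqref{apriori} as well. Let $\Gamma$ be one of them.

\emph{Step 1: good tiles.} In an active block write $\frac12D^2c(h)=J(h)\Lambda^2$. The positive matrix $\Lambda$ has determinant one and bounded condition number. Represent red points by $\Lambda x$ and blue points by $\Lambda(y-h)$, lifted periodically to the plane. An edge becomes a segment with vector $w=\Lambda(v-h)$. The function $\beta(w)=b_h(\Lambda^{-1}w)$ satisfies
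\be
\beta(w)=J(h)\big(|w|^2+O(R^{-6})\big)\qquad\text{for }|w|\lesssim R.\label{taylor}
\ee

Tile this plane by squares $Q$ of side $R$, with an independent uniform offset. Keep the tiles for which the concentric square $3Q$ lies in the image of the block. For a red point $x$, let $D(x)$ be the largest $|w|$ among its edges in $\Gamma$, truncated at $R$. By \eqref{breg} and \eqref{apriori}, the expected sum of $D(x)^2$ over the active blocks is $O(NR^{\eps/50})$. Put $\Delta=R^{0.35}$, and call a kept tile \emph{good} if:
\begin{itemize}
\item[(i)] every square of side $\Delta$ in $3Q$ contains between $\Delta^2/2$ and $2\Delta^2$ points of each color, and the points in $Q$ satisfy the conclusion of Corollary~\ref{bc};
\item[(ii)] $\sum_{x\in Q}D(x)^2\le R^{2+\eps/4}$ and $\sum_{\dist(x,\partial Q)\le R^{0.351}}D(x)^2\le R^{1.36}$;
\item[(iii)] at most $R^{1.005}$ red points have $\dist(x,\partial Q)\le D(x)$.
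\end{itemize}

In setting I, condition on the cell counts, which fixes $h$. Except for counts of negligible probability, the points in $3Q$ are within $O(R^{-2})$ in total variation of two independent unit Poisson processes. In setting II this holds without conditioning. So (i) fails with probability $O(R^{-\delta})$. Averaging over the offset and using Markov's inequality, the expected number of tiles violating (ii) or (iii) is $O(NR^{-2-\delta})$.

By Proposition~\ref{macro}(a), inactive blocks occupy an expected fraction $O(R^{-\delta})$ of the torus. The same bound holds for the margins of the blocks. It follows, by Cauchy--Schwarz, that the expected number of red points outside good tiles is $O(NR^{-\delta})$. Let $X_Q$ be the set of red points in $Q$. Using H\"older's inequality, part (a) and $\kappa_n\lesssim\log^2n$, we also get
\be
\ov{\sum_{Q\ \rm good}J(h)\big(\kappa_{|X_Q|}R^2+O(R^{1.995})\big)}=N\bar\kappa(R)\av{J(h)1_{\rm active}}+O(N\ell^{p-2}R^{-\delta}).\label{sum}
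\ee

\emph{Step 2: crossing edges are short.} Call an edge \emph{crossing} if its segment meets $\partial Q$. We claim that, for a good tile, crossing edges have $|w|<2C_1\Delta$, with $C_1$ a large constant. This is a two-edge exchange argument, as in~\cite{DMT,GKT}.

If the claim fails, the segment contains a point within $C_1\Delta$ of $\partial Q$ and at least $C_1\Delta$ away from both ends. This point divides it into pieces $\theta w$ and $(1-\theta)w$. The square of side $\Delta$ around it contains at least $\Delta^2/2$ red points. By (ii), at most $R^{0.66}\ll\Delta^2$ of them have $D>\Delta$. Choose another one, $x'$, and an edge $(x',y')$ of $\Gamma$. If $(x,y)$ is the long edge, then $x'\ne x$ and $y'\ne y$.

Replace these two edges by $(x,y')$ and $(x',y)$. For a 2-factor, only $O(1)$ choices of $x'$ would create a double edge, and we avoid them. For a tour, one of the two edges at $x'$ preserves connectedness, and we choose that one. The new vectors are $\theta w+O(\Delta)$ and $(1-\theta)w+O(\Delta)$, and they have the same sum as the old ones. The cost therefore decreases by at least
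\[
\beta(w)-\beta(\theta w)-\beta((1-\theta)w)-C\Delta(|h|+|w|)^{p-2}|w|.
\]
Assume by symmetry that $\theta\le1/2$. By \eqref{breg}, the first three terms equal
\[
\int_0^\theta\big[\nabla\beta((t+1-\theta)w)-\nabla\beta(tw)\big]\cdot w\,dt\gtrsim\theta(|h|+|w|)^{p-2}|w|^2 .
\]
Since $\theta|w|\ge C_1\Delta$, this contradicts optimality when $C_1$ is large.

By (iii), there are thus $O(R^{1.005})$ crossing edges. By (i), only $O(R^{0.82})$ of them come within $O(\Delta)$ of a given square of side $2R^{0.47}$. Let $\Gamma_Q$ be the set of edges with red end in $Q$. By (ii), $\sum_{\Gamma_Q}|w|^2\lesssim R^{2+\eps/4}$. Moving $O(R^{1.005})$ points or edge ends by $O(\Delta)$ changes a quadratic cost of this size by $O(R^{1.9})$.

\emph{Step 3: upper bound.} Let $\Gamma$ be the optimal assignment and $Q$ a good tile. Let $Y_Q$ be the set of partners of $X_Q$, and $Y'$ its projection onto $Q$. By Step 2, Corollary~\ref{bc} applies to $Y'$. Hence
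\[
F(X_Q,Y_Q)\le2\sum_{\Gamma_Q}|w|^2+\kappa_{|X_Q|}R^2+O(R^{1.995}).
\]
In each good tile use the graph realizing $F(X_Q,Y_Q)$, and double all other edges of $\Gamma$. By \eqref{taylor}, the expected reduced cost of the result is at most $2\ov{\cB[\Gamma]}$ plus the quantity \eqref{sum}.

Apply Lemma~\ref{merge}, with one class for each good tile and one for each doubled edge. The outcome is admissible for problem $P$, and the expected number of changed edges is $O(NR^{-\delta})$. By \eqref{tri}, part (a) and H\"older's inequality, the expected reduced cost grows by at most
\[
N\ell^{p-2}\big(\theta R^{o(1)}+C\theta^{-C}R^{-\delta}\big).
\]
Take for $\theta$ a small negative power of $R$. Part (c) now gives the upper bound.

\emph{Step 4: lower bound.} Let $\Gamma$ be optimal for problem $P$ and $Q$ a good tile. We close $\Gamma_Q$ into an admissible graph inside $Q$.

Remove all blue ends of crossing edges. Remove also $O(R/\Delta)$ blue points of $Q$, lying at distance between $2C_1\Delta$ and $O(\Delta)$ from $\partial Q$, such that every point of $\partial Q$ is within $O(\Delta)$ of one of them. Every remaining blue point of $Q$ has both its edges in $\Gamma_Q$. The graph $\Gamma_Q$ is left with an even number of loose ends. Order them by their projections on $\partial Q$, so that consecutive ends are $O(\Delta)$ apart. Attach them in consecutive pairs to new blue vertices placed nearby on $\partial Q$. Then use Lemma~\ref{merge} to join all cycles through new vertices into one.

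Each loose end has moved by $O(\Delta)$. Any other cycle of the new graph is a cycle of $\Gamma$, and there is none if $\Gamma$ is a tour. We have obtained an admissible graph on $X_Q$ and a set $Y'$ to which Corollary~\ref{bc} applies. Let $\nu_Q$ put mass $1/2$ at the original blue end of each edge of $\Gamma_Q$. Then
\[
\sum_{\Gamma_Q}|w|^2\ge F(X_Q,Y')-O(R^{1.9})\ge2W_2^2(X_Q,\nu_Q)+\kappa_{|X_Q|}R^2-O(R^{1.995}).
\]
In the fractional matching $\frac12\Gamma$, replace $\frac12\Gamma_Q$ by the optimal coupling of $X_Q$ and $\nu_Q$, for every good tile. The marginals are unchanged, so the affine part of $c$ contributes the same amount as before. The new fractional matching costs at least $E_1$. The lower bound follows from \eqref{taylor} and \eqref{sum}.
\end{proof}

\begin{proof}[Proof of Eq.~\eqref{law}]
Apply setting II with $N=\lceil R^{30}\rceil$ to $R$ and to any $R'\in[R,R^2]$. This gives $|\bar\kappa(R)-\bar\kappa(R')|\lesssim R^{-\delta}$. Hence $\bar\kappa(R)$ tends to a finite limit $\kappa_P$, and
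\be
\ov{E_P}-2\ov{E_1}=N\big(\kappa_P+O(N^{-\delta})\big)\qquad\text{for }p=2.\label{two}
\ee
For any $p>1$, setting I and Proposition~\ref{macro}(a,b) give
\[
\ov{E_P}-2\ov{E_1}=\big(\pi p\,\kappa_Pf_0+o(1)\big)N\ell^{p-2}.
\]
By \eqref{breg} and \eqref{apriori}, the optimal assignment has $\ov{\sum_e|v_e-h(x_e)|^p}=o(N\ell^p)$. So $\ov{E_1}\sim f_0N\ell^p$, in agreement with~\cite{AGGT}. Dividing, we obtain \eqref{law} with $\tau_P=\pi\kappa_P$.
\end{proof}

\section{Positivity of the constants}\label{pos}

By \eqref{ine}, $\kappa_2\le\kappa_\cH$. By \eqref{two}, it remains to show that $\ov{E_2}-2\ov{E_1}\gtrsim N$ for $p=2$. We exhibit a local pattern of positive density at which every 2-factor pays a fixed amount.

By Kantorovich duality, every instance has a convex function $\varphi$ on the plane, with $\varphi-|x|^2/2$ periodic, such that the \emph{slack}
\[
\mathsf s(x,y)=2\big(\varphi(x)+\varphi^*(y)-x\cdot y\big)\ge0
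\]
vanishes on the lifted edges of the optimal assignment. The total slack of a $k$-regular graph is its cost minus $kE_1$.

\emph{Tame pairs.} Take an instance with $N-n$ points of each color, where $n$ is a constant to be chosen. Given constants $D\ge1$, $C_0$ and $m$, put $C_2=6C_0+7$. Call a matched pair $(x_0,y_0)$ \emph{tame} if:
\begin{itemize}
\item each of the four discs $B(x_0\pm4De_i,D)$, $i=1,2$, contains a red point;
\item $\partial\varphi(B(x_0,10D))\subset B(y_0,C_0)$ and $\partial\varphi^*(B(y_0,1))\subset B(x_0,C_0)$;
\item there are at most $m$ red points in $B(x_0,1)$ and at most $m$ blue points in $B(y_0,C_2)$.
\end{itemize}
We can choose $D$, then $C_0$, then $m$, independently of $n$, so that for large $N$ the expected number of tame pairs is at least $N/2$. Only the second condition needs comment. A convex function satisfies $\operatorname{diam}\partial\varphi(B(x,t))\lesssim t^{-1}\Delta\varphi(B(x,4t))$, and the measures $\Delta\varphi$, $\Delta\varphi^*$ have mass $2N$ per period. For large $C_0$, each inclusion therefore fails only in a small fraction of the unit squares. By Cauchy--Schwarz, these squares contain a small expected fraction of the points.

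\emph{Inserting a pattern.} Let $\mathcal G=\{1,\dots,\sqrt n\}^2$, with $\sqrt n$ a large multiple of $10m$, and put $t=n^{-3}$. For each $z\in\mathcal G$, insert a red point within $t^2$ of $x_0+tz$ and a blue point within $t^2$ of $y_0+tz$. We claim that in any 2-factor of the enlarged instance, the edges at the new red points have total slack at least $t^2/2$. Here the slack $\mathsf s'$ is that of the enlarged instance.

Matching the new points to each other adds $O(C_0n^{3/2}t)\le1$ to the old slack. So every edge of the new optimal assignment has $\mathsf s\le1$. For $x\in B(x_0,5D)$, tameness gives $\mathsf s(x,y)\ge2(|y-y_0|-C_0)$. Hence the new partner of every such red point lies in $B(y_0,C_0+1)$.

Let $\tilde x$ run over four red points, one in each surrounding disc, and let $\tilde y$ be its new partner. Convexity gives $\mathsf s'(x,y)\ge2(\tilde x-x)\cdot(y-\tilde y)$. For a new red point $x$, the best of the four choices yields
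\[
\mathsf s'(x,y)\ge2D\big(|y-y_0|-6C_0-6\big).
\]
If one of the $2n$ edges at the new red points ends outside $B(y_0,C_2)$, the claim follows. Otherwise all but $2m$ of them end at new blue points. These edges form a simple bipartite graph on two copies of $\mathcal G$. At most $n$ of them are diagonal, so $\sum|z-z'|^2\ge n-2m$.

There is a multigraph with the same degrees and $\sum|z-z'|^2\le C(m)\sqrt n$. To build it, first use as many diagonal edges as possible. At most $2m$ units of red degree remain to be joined to as many units of blue degree. Divide $\mathcal G$ into boxes of side $10m$. For each such pair of units, follow a shortest path of boxes, and select in each box a fresh site carrying two diagonal edges. Shift one diagonal edge of each selected site along this chain.

The two graphs have the same degrees, so the potentials and the translation $y_0-x_0$ cancel in the difference of their slacks. This difference is at least $t^2(n-2m-C(m)\sqrt n-O(n^{3/2}t))\ge t^2/2$ for large $n$. Slacks are nonnegative, and the claim follows.

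\emph{Counting.} In an instance of size $N$, call an ordered choice of $n$ red and $n$ blue points \emph{marked} if it is placed as above with respect to a tame pair of the remaining points. A given choice of labels is marked with probability at least $\frac N{2m}(\pi t^4/N)^{2n}$. The expected number of marked choices is therefore $\gtrsim N$.

A red point $x$ belongs to a bounded number of marked choices. Indeed, fix one of them, with tame pair $(x_0,y_0)$. The red points of any other lie in $B(x_0,1)$. Its blue points lie within $C_0+2$ of the partner of $x$, and hence in $B(y_0,C_2)$. Each of these discs contains at most $n+m$ points of the relevant color. Summing the claim over all marked choices gives $\ov{E_2}-2\ov{E_1}\gtrsim N$. This completes the proof of Theorem~\ref{main}. \qed

\section{Comparison with numerical results}\label{num}

Setting II does not use periodicity. So \eqref{two} also holds with open boundary conditions, with the same $\kappa_P$. On the unit square it reads $\ov{E_P}-2\ov{E_1}\to\kappa_P$. For $p=2$, the fits of~\cite{CCDM} have constant terms $1.603$, $1.577$ and $1.502$ for the TSP, the 2-factor and twice the assignment. They suggest
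\[
\tau_\cH\approx0.32,\qquad\tau_2\approx0.24 .
\]
These values are extrapolations from moderate $N$ and are not part of the theorem. We have performed no new simulations.

\section{Conclusions}

On the two-dimensional torus, and for every fixed $p>1$, we have shown that
\[
\ov{E_P}=2\,\ov{E_1}\,\Big(\frac{\log N+\tau_P+o(1)}{\log N}\Big)^{p/2}.
\]
To this order, requiring a 2-factor or a tour in place of a doubled assignment acts as a shift of $\log N$ by a positive constant, the same for all exponents. In particular $(\ov{E_\cH}-2\ov{E_1})/(\ov{E_2}-2\ov{E_1})$ converges to a limit $\tau_\cH/\tau_2$ independent of $p$.

The proof does not give closed forms for the constants. For $p\ne2$ it uses periodic boundary conditions. It does not cover $p=1$, where the Hessian of the cost is degenerate, and we do not know whether \eqref{law} persists there.

\end{document}
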